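# THE MASK REVERSAL: WHEN RANDOM SPARSITY LOSES TO STRUCTURE UNDER LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masking a fraction of a layer's weights is one way to control overfitting to noisy labels. The mask is usually random, and in the scalar-output theory of Xue et al. (2022) only its density matters. We ask whether a random mask is the best mask of its density when the network has many outputs and weight decay is optimally tuned. The answer depends on the width and the noise level. If the hidden layers are wide or the noise is heavy, random masks are optimal, and the excess risk of any other mask is governed by its uneven degrees and its surplus of four-cycles. If the first hidden layer is narrower than the input and the second is sufficiently wide, *every* structured mask with balanced fan-out beats the random mask at some noise level. This follows from a conservation law for the risk curves. For a very narrow first layer we locate the reversal: as noise grows, the random mask is first the best balanced mask, then the worst, and then the best again.

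## 1 INTRODUCTION

Large networks can fit noisy labels, and limiting their size can improve generalization. Xue et al. (2022) studied two ways to do this: reducing the width, and reducing the *density*, the fraction of weights that are trained. They drew the mask at random so that it would carry no information about the data or the initialization. For a three-layer linear network with one output, they proved that density $\alpha$ simply replaces the ridge parameter $\lambda$ by $\lambda/\alpha$.

Block-diagonal masks, banded masks and masks that delete whole neurons are also independent of the data. The scalar-output theory cannot distinguish among them, because it sees only how many weights leave each first-layer neuron. A classifier, however, has many outputs. The mask then determines which output directions each feature can reach, and how these directions overlap between features. This raises a question: at a given density, is the random mask the best one?

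We study the same network with many outputs. The ridge parameter is tuned separately for each mask, so no mask can gain by rescaling it. Our main finding is that

*the random mask is optimal at every noise level in a wide network, but behind a narrow first layer, moderate label noise can make it the worst of all balanced masks.*

We first compute the risk of the random mask (Theorem 1) and prove its optimality for wide layers or heavy noise (Theorem 2). We then show that a narrow first layer forces a reversal (Theorem 3), and find the noise levels at which it occurs (Theorem 4).

The results have two implications within this model. First, good expansion of the mask graph is not a universal design principle. Second, at a fixed number of weights, a wider and sparser network can lose to a narrower dense one even when both are optimally regularized.

## 2 RELATION TO PRIOR WORK

Our model extends Section 3.2 of Xue et al. (2022) and uses the large-sample limit of Yang et al. (2020). Golubeva et al. (2020) observed that widening a network at a fixed number of weights often helps. Prabhu et al. (2018) proposed expander graphs as masks and compared them experimentally with grouped convolutions. Nakkiran et al. (2021) and Simon et al. (2023) studied how tuned risk varies with the number of features, the latter under a Gaussian universality ansatz. We know of no earlier theorem that compares the tuned risks of different mask patterns of equal density.

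Several of our tools have precedents. Theorem 1 is an equivalence between sketching and ridge regularization, of the kind found by Jacot et al. (2020) and LeJeune et al. (2022). Expanding matrix moments in subgraph densities is the viewpoint of Male (2020), and Lancien et al. (2024) studied sums of tensor products of free variables. Four-cycles characterize quasirandom graphs (Chung et al., 1989), and Lemma 6 is an estimate of the type used by Lovász (2011). Lemma 7 restates the logarithmic moment formula of Haagerup & Möller (2013), and Lemma 8 uses the description of log-concavity in Bobkov (1996). Our main contributions are the comparisons in Theorems 2–4.

## 3 THEORETICAL ANALYSIS OF MASKED REGRESSION WITH MANY OUTPUTS

### 3.1 THE RISK OF A GENERAL MASK

We observe $n$ independent examples with $\boldsymbol x\sim\mathcal N(0,I_d/d)$ and $\boldsymbol y=\Theta\boldsymbol x+\boldsymbol\epsilon\in\mathbb R^K$. The entries of $\Theta$ are independent $\mathcal N(0,1)$, and $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_K)$. The network is

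$$f(\boldsymbol x)=U^\top(V\odot M)W\boldsymbol x .$$

The fixed matrices $W\in\mathbb R^{p\times d}$ and $U\in\mathbb R^{q\times K}$ have independent rows $\boldsymbol w_j\sim\mathcal N(0,I_d/d)$ and $\boldsymbol u_i\sim\mathcal N(0,I_K/K)$. Using variance $1/q$ for $U$, as Xue et al. do, only rescales the ridge parameter. The mask $M\in\{0,1\}^{q\times p}$ is chosen in advance. We train $V$ by least squares with penalty $\frac nd\lambda\|V\|_F^2$.

We let $d,K\to\infty$ with $\log d=o(K)$ and

$$n/d\to\infty,\qquad p/d\to\gamma,\qquad q/K\to\tau,\qquad \sigma^2=\kappa n/d,$$

where $\gamma,\tau,\kappa>0$. The density of $M$ tends to $\alpha\in(0,1)$.

View $M$ as a bipartite graph. Its homomorphism density $t(F)$ is the probability that a uniformly random assignment of rows and columns to the two sides of a bipartite graph $F$ sends every edge to a nonzero entry. By a *mask* we mean a sequence along which all these densities converge. Every sequence has such a subsequence, and $t(F)$ henceforth denotes the limit.

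The limiting test loss per output, on clean labels, is

$$R_M(\lambda,\kappa)=\int\frac{\lambda^2+\kappa s^2}{(s+\lambda)^2}\,d\mu_M(s)=1+(\kappa-1)h-(1+\kappa)e, \tag{1}$$

where

$$h(\lambda)=\int\frac{s}{s+\lambda}\,d\mu_M(s),\qquad e(\lambda)=-\lambda h'(\lambda),$$

and $\mu_M$ is the limiting mean spectral distribution of

$$\mathcal K=\sum_{i,j}M_{ij}\,\boldsymbol u_i\boldsymbol u_i^\top\otimes\boldsymbol w_j\boldsymbol w_j^\top .$$

Appendices A.1 and A.2 give the derivation. The *tuned risk* is $R_M^*(\kappa)=\inf_{\lambda>0}R_M(\lambda,\kappa)$.

Three numbers measure the structure of a mask. Let $\Delta_{\rm row}$ and $\Delta_{\rm col}$ be the limiting variances of its row averages and column averages. With $\tilde M_{ij}=M_{ij}-\alpha$, let

$$\Delta_4=\lim\ \operatorname{Tr}\big[(\tilde M\tilde M^\top)^2\big]/(pq)^2 .$$

When both variances vanish, $\Delta_4$ is the four-cycle density minus $\alpha^4$.

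We call a mask *quasirandom* if $\Delta_4=0$ and *structured* otherwise. Quasirandomness is equivalent to the expander property $\|\tilde M\|_2=o(\sqrt{pq})$, and it forces both variances to vanish. Independent Bernoulli masks are quasirandom.

### 3.2 THE RANDOM MASK

**Theorem 1.** *All quasirandom masks of density $\alpha$ have the same risk, denoted $R_{\rm rand}$. Let $h_{\rm dense},e_{\rm dense}$ belong to the unmasked network with the same widths. Then $R_{\rm rand}$ is given by (1) with*

$$h(\lambda)=h_{\rm dense}(\tilde\lambda),\qquad \tilde\lambda=\lambda\,\frac{\gamma\tau-h}{\alpha\gamma\tau-h},$$

$$\frac1{e(\lambda)}=\frac1{e_{\rm dense}(\tilde\lambda)}+\frac1{\alpha\gamma\tau-h}-\frac1{\gamma\tau-h}. \tag{2}$$

The proof is in Appendix A.3. As $\tau\to\infty$, we have $\tilde\lambda/\lambda\to1/\alpha$ and the correction in (2) vanishes, which recovers the rule of Xue et al. At finite $\tau$ the correction is positive, so masking is no longer a pure change of regularization.

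### 3.3 WIDE LAYERS OR HEAVY NOISE FAVOR THE RANDOM MASK

Define

$$D_2=\frac1{\alpha^2}\Big(\frac{\Delta_{\rm row}}\tau+\frac{\Delta_{\rm col}}\gamma\Big),\qquad D_4=\frac{\Delta_4}{\alpha^4\gamma^2\tau^2},\qquad P(\kappa)=\frac{\kappa^2D_2}{(1+\kappa)^3}+\frac{6\kappa^2D_4}{(1+\kappa)^5}.$$

**Theorem 2.** *The following hold for every mask of density $\alpha$.*

*(a) Let $\eta=1/(\alpha\sqrt{\min(\gamma,\tau)})$. If $\eta$ is below an absolute constant, then for every $\kappa>0$,*

$$R_M^*(\kappa)-R^*_{\rm rand}(\kappa)=(1+O(\eta))\,P(\kappa),$$

*with an absolute implied constant.*

*(b) For arbitrary widths there are $\kappa_0,c,C>0$, depending only on $\alpha,\gamma,\tau$, such that for every $\kappa\ge\kappa_0$,*

$$cP(\kappa)\le R_M^*(\kappa)-R^*_{\rm rand}(\kappa)\le CP(\kappa).$$

*In both cases, a mask minimizes the tuned risk if and only if it is quasirandom.*

The proof is in Appendix A.4. In these regimes the theorem justifies expander masks and measures the cost of departing from them.

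## 4 WHEN THE FIRST LAYER IS NARROW

A mask is *balanced* if its column averages converge uniformly to $\alpha$, so that all first-layer neurons have asymptotically the same fan-out. Bernoulli masks, cyclic bands and block-diagonal masks with equal blocks are balanced. So is the mask that keeps $\alpha q$ full rows, which gives a dense network with a narrower second hidden layer.

### 4.1 EVERY STRUCTURED BALANCED MASK WINS AT SOME NOISE LEVEL

**Theorem 3.** *Suppose $\gamma<1<\alpha\tau$ and $\tau\ge3$. For every structured balanced mask $M$, there is a nonempty open interval of noise levels on which*

$$R_M^*(\kappa)<R^*_{\rm rand}(\kappa).$$

*Consequently, no mask of density $\alpha$ is optimal at all noise levels.*

The condition $\tau\ge3$ follows from $\alpha\tau>1$ whenever $\alpha\le1/3$.

The reason for the reversal is that, in this regime, neither the sum nor the product of the nonzero eigenvalues of $\mathcal K$ depends asymptotically on the balanced mask. This fixes a weighted integral of $1/e$ along the regularization path. By (1), a larger $e$ at the same $h$ means a smaller risk. An advantage on one part of the path must therefore be repaid on another. We also prove that each point on the random mask's path is optimal for some noise level, so tuning cannot avoid the unfavorable part. See Appendix A.5.

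### 4.2 BEST, THEN WORST, THEN BEST AGAIN

The interval in Theorem 3 may depend on the mask. For a very narrow first layer, one interval works for all structured balanced masks.

**Theorem 4.** *Let $\eta=\sqrt\gamma+1/(\alpha\sqrt\tau)$ be below a sufficiently small absolute constant. For every balanced mask and every $\kappa>0$, with $\xi=1/(1+\kappa)$,*

$$R_M^*-R^*_{\rm rand}=\gamma^2\kappa^2\xi^3\left[\big(1-6\xi+6\xi^2+O(\eta)\big)\frac{\Delta_{\rm row}}{\alpha^2\tau}+\xi^2\big(6-20\xi+15\xi^2+O(\eta)\big)\frac{\Delta_4}{\alpha^4\tau^2}\right],$$

*with absolute implied constants. In particular, the random mask is strictly better than every structured balanced mask when $\kappa\le1/8$ or $\kappa\ge4$. It is strictly worse than every one of them when $1/3\le\kappa\le1$.*

The proof is in Appendix A.6. The roots of the two quadratics give the reversal windows, with endpoints accurate to $O(\eta)$.

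| Mask | $\Delta_{\rm row}$ | $\Delta_4$ | Beats the random mask for |
|---|---|---|---|
| Keep $\alpha q$ full rows | $\alpha(1-\alpha)$ | $\alpha^2(1-\alpha)^2$ | $2-\sqrt3<\kappa<2+\sqrt3$ |
| $1/\alpha$ equal diagonal blocks | $0$ | $\alpha^3(1-\alpha)$ | $\frac{4-\sqrt{10}}6<\kappa<\frac{4+\sqrt{10}}6$ |

In the first row, the four-cycle term is $O(\eta^2)$ times $\Delta_{\rm row}/(\alpha^2\tau)$ and is absorbed into the error. That row compares reducing width with reducing density at the same number of weights. The window in the second row applies to every structured mask with constant row and column degrees.

## 5 CONCLUSION

With many outputs, density alone does not determine the effect of a mask. Quasirandom masks are exactly the optimal ones for wide layers or heavy noise. Behind a narrow first layer, a conservation law forces them to lose at other noise levels.

Our results concern linear networks with isotropic data, and the gaps computed in Theorems 2 and 4 are small in absolute terms. We have not determined the exact width at which the reversal disappears. Whether it occurs in fully trained nonlinear networks also remains open.

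## A THEORETICAL RESULTS

**Notations:** $NC(k)$ is the set of noncrossing partitions of $\{1,\dots,k\}$, and has at most $4^k$ elements. We write $|\pi|$ for the number of blocks of $\pi$. The Kreweras complement $\mathrm{Kr}$ is an order-reversing bijection of $NC(k)$ with $|\pi|+|\mathrm{Kr}(\pi)|=k+1$. The simple bipartite graph $F_{\pi,\pi'}$ has the blocks of $\pi$ as row vertices, the blocks of $\pi'$ as column vertices, and an edge whenever two blocks intersect.

We repeatedly use two facts about tuning:

- The integrand in (1) has $\lambda$-derivative $2s(\lambda-\kappa s)/(s+\lambda)^3$. If the nonzero spectrum lies in $[s_-,s_+]$, every optimal $\lambda$ therefore lies in $[\kappa s_-,\kappa s_+]$.
- The difference $R_M^*-R^*_{\rm rand}$ lies between the values of $R_M-R_{\rm rand}$ at the two optimal ridge parameters.

### A.1 DERIVATION OF THE RISK

Let $\Psi$ be the linear map $V\mapsto U^\top(V\odot M)W$, so that $\mathcal K=\Psi\Psi^\top$. Let $X$ have the training inputs as columns, and set

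$$\Omega=I_K\otimes\tfrac dnXX^\top,\qquad T=\Psi(\Psi^\top\Omega\Psi+\lambda)^{-1}\Psi^\top,\qquad T_0=\mathcal K(\mathcal K+\lambda)^{-1}.$$

The learned map, as a vector in $\mathbb R^{Kd}$, is $T(\Omega\Theta+\boldsymbol\zeta)$, where $\boldsymbol\zeta\sim\mathcal N(0,\kappa\Omega)$ given $X$. Its test loss per output is

$$\frac1{Kd}\,\mathbb E\big[\|T\Omega-I\|_F^2+\kappa\operatorname{Tr}(T\Omega T)\big].$$

We have $T-T_0=-T(\Omega-I)T_0$, $\|T\|_2\le\|\Omega^{-1}\|_2$ and $\|T_0\|_2\le1$. Since $n/d\to\infty$, standard Wishart bounds show that every fixed moment of $\|\Omega-I\|_2$ vanishes and every fixed moment of $\|\Omega^{-1}\|_2$ stays bounded. We may thus replace $\Omega$ by $I$ and $T$ by $T_0$. Lemma 5 below then gives (1).

### A.2 MOMENTS AND SUBGRAPH DENSITIES

**Lemma 5.** *The mean spectral distribution of $\mathcal K$ converges to a compactly supported measure $\mu_M$ with moments*

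$$m_k=\sum_{\pi,\pi'\in NC(k)}\tau^{|\pi|}\gamma^{|\pi'|}\,t(F_{\pi,\pi'}). \tag{3}$$

*Proof.* With indices read cyclically,

$$\mathbb E\operatorname{Tr}\mathcal K^k=\sum_{\boldsymbol i,\boldsymbol j}\ \prod_l M_{i_lj_l}\ \mathbb E\prod_l\langle\boldsymbol u_{i_l},\boldsymbol u_{i_{l+1}}\rangle\ \mathbb E\prod_l\langle\boldsymbol w_{j_l},\boldsymbol w_{j_{l+1}}\rangle .$$

Let $\pi$ record which of the $i_l$ coincide, and let $\pi'$ do the same for the $j_l$. The count underlying the moment proof of the Marchenko–Pastur law (Bai & Silverstein, 2010, Chapter 3) states that

$$\mathbb E\prod_l\langle\boldsymbol u_{i_l},\boldsymbol u_{i_{l+1}}\rangle=K^{1-|\pi|}\big(\mathbf 1\{\pi\in NC(k)\}+O_k(1/K)\big). \tag{4}$$

The same holds for the $\boldsymbol w_j$, with $d$ and $\pi'$. Since $M_{ij}^2=M_{ij}$, the mask products with these patterns sum to $q^{|\pi|}p^{|\pi'|}(t(F_{\pi,\pi'})+o(1))$. This proves (3). The moments grow at most exponentially, which gives convergence and compact support. □

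Define $\tilde t(F)$ by averaging the product of the entries of $\tilde M$ over the edges of $F$, and taking the limit. Expanding $M=\alpha+\tilde M$ gives

$$t(F)-\alpha^{|E(F)|}=\sum_{\emptyset\ne F'\subseteq E(F)}\alpha^{|E(F)|-|F'|}\,\tilde t(F'). \tag{5}$$

**Lemma 6.** *For any bipartite graph $F$ with at least one edge,*

$$|\tilde t(F)|\le\max(\Delta_{\rm row},\Delta_{\rm col},\Delta_4).$$

*If $F$ is a forest, $\Delta_4$ can be omitted. In that case $\Delta_{\rm row}$ is needed only if some row vertex has degree at least two, and likewise for columns.*

*Proof.* Discard isolated vertices. If a component is a single edge, then $\tilde t(F)=0$. Otherwise choose two nonadjacent vertices $v,v'$, taking two leaves if $F$ is a forest.

Average the edge factors at $v$ over the image of $v$, and call the result $\phi_v$. Define $\phi_{v'}$ similarly. All other factors have absolute value at most one, so $|\tilde t(F)|\le\lim\|\phi_v\|_{L^2}\|\phi_{v'}\|_{L^2}$. For a column vertex of degree $r$,

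$$\|\phi_v\|_{L^2}^2=\operatorname{avg}_{j,j'}\big(\operatorname{avg}_i\tilde M_{ij}\tilde M_{ij'}\big)^r .$$

The limit is at most $\Delta_4$ if $r\ge2$. It equals $\Delta_{\rm row}$ if $r=1$, in which case the neighbor of $v$ is a row vertex of degree at least two. Row vertices are treated symmetrically. □

### A.3 PROOF OF THEOREM 1

For a quasirandom mask, (5) and Lemma 6 give $t(F_{\pi,\pi'})=\alpha^{|\pi\wedge\pi'|}$. All such masks therefore have the same spectrum.

The limiting laws of $UU^\top$ and $WW^\top$ have $r$-th free cumulants $\tau^{r-1}$ and $\gamma^{r-1}$. Let $\Gamma$ be the product of two classically independent variables with these laws. Let $\Pi$ be a projection of trace $\alpha$, free from $\Gamma$, with free cumulants $c_\omega$. Write $\varphi$ for the trace and $\varphi_\omega$ for the product of moments over the blocks of $\omega$. The formula for products of free variables (Nica & Speicher, 2006, Theorem 14.4) gives

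$$\begin{aligned}
\varphi\big((\Pi\Gamma)^k\big)&=\sum_{\omega\in NC(k)}c_\omega\,\varphi_{\mathrm{Kr}(\omega)}(\Gamma)
=\sum_\omega c_\omega\sum_{\pi\ge\omega}\tau^{|\pi|-1}\sum_{\pi'\ge\omega}\gamma^{|\pi'|-1}\\
&=\sum_{\pi,\pi'}\tau^{|\pi|-1}\gamma^{|\pi'|-1}\alpha^{|\pi\wedge\pi'|}=\frac{m_k}{\gamma\tau}.
\end{aligned}$$

The second and third equalities use the moment–cumulant formula.

The $S$-transform is multiplicative for free variables (ibid., Lecture 18), and $S_\Pi(v)=(1+v)/(\alpha+v)$. Hence the compositional inverses $\chi$ of the moment series satisfy

$$\chi_{\Pi\Gamma}(v)=\chi_\Gamma(v)\,\frac{1+v}{\alpha+v}.$$

At $v=-h/(\gamma\tau)$, these inverses are $-1/\lambda$ and $-1/\tilde\lambda$. This proves the formula for $h$ when $\lambda$ is large. Since $\operatorname{rank}\mathcal K\le\sum M_{ij}$, we have $h<\alpha\gamma\tau$, and the formula extends analytically to all $\lambda>0$. Differentiating and using $1/e=-d\log\lambda/dh$ gives (2). □

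### A.4 PROOF OF THEOREM 2

Measure $s$ and $\lambda$ in units of $m_1=\alpha\gamma\tau$. A point that is a singleton in both $\pi$ and $\pi'$ contributes a factor $m_1$ to (3). Binomial inversion therefore gives

$$\int(s-1)^k d\mu_M=\sum_{\pi,\pi'}\alpha^{-k}\tau^{-n_1}\gamma^{-n_2}\,t(F_{\pi,\pi'}), \tag{6}$$

where the sum excludes pairs with a common singleton, $n_1=k-|\pi|$ and $n_2=k-|\pi'|$.

A point lying in blocks of sizes $r,r'$ contributes $2-1/r-1/r'$ to $n_1+n_2$. Thus $n_1+n_2\ge k/2$. If $F_{\pi,\pi'}$ has a cycle, at least four points have $r,r'\ge2$. In that case $n_1,n_2\ge2$ and $n_1+n_2\ge k/2+2$. Also, a row vertex of degree at least two forces $n_1\ge1$, and a column vertex of degree at least two forces $n_2\ge1$.

Let $\delta_k$ be (6) minus its value for the random mask. Insert (5), which produces at most $32^k$ terms, and apply Lemma 6. Under assumption (a), the preceding inequalities give

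$$\begin{gathered}
\delta_1=0,\qquad\delta_2=D_2,\qquad\delta_4=2D_4+O(\eta^2D_2),\\
|\delta_k|\le32^k\big(\eta^{k-2}D_2+\mathbf 1\{k\ge4\}\,\eta^{k-4}D_4\big).
\end{gathered} \tag{7}$$

The factor two arises because, for $k=4$, a cycle occurs exactly when $\pi,\pi'$ are the two different noncrossing pairings. Equation (6) also bounds the centered moments by $(16\eta)^k$, so $|s-1|\le16\eta$ on the support. For arbitrary widths, $n_1,n_2\le k$ shows that all these bounds hold with $\eta$ replaced by a sufficiently large constant depending only on $\alpha,\gamma,\tau$.

Put $\xi=1/(1+\lambda)$ and $\beta=(1+\kappa)(1-\xi)/\kappa$. When $\xi\eta$ and $|\beta-1|$ are small, expanding (1) at $s=1$ and using (7) gives

$$\begin{aligned}
R_M-R_{\rm rand}&=\kappa(1-\xi)\sum_{k\ge2}\big(\beta(k+1)-2\big)(-\xi)^k\delta_k\\
&=\big(1+O(\xi\eta+|\beta-1|)\big)\,\kappa(1-\xi)\big(\xi^2D_2+6\xi^4D_4\big).
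\end{aligned} \tag{8}$$

In case (a), both optimal ridge parameters equal $\kappa(1+O(\eta))$. Hence $\beta=1+O(\eta)$, and (8) proves the claim.

In case (b), the spectra have mean one and lie in $[0,L]$, where $L$ is independent of the mask. The risk increases to one on $\lambda\ge\kappa L$, so its infimum is below one. By Jensen's inequality, $R\ge1-2h+(1+\kappa)h^2$. Thus $R\le1$ requires

$$\frac1{L+\lambda}\le h\le\frac2{1+\kappa}.$$

For large $\kappa$, both optimal parameters consequently lie in $[\kappa/3,\kappa L]$. On this interval $\xi$ has order $1/\kappa$ and $\beta=1+O(1/\kappa)$. Equation (8) proves (b). □

### A.5 PROOF OF THEOREM 3

Let $\Sigma_j=\sum_iM_{ij}\boldsymbol u_i\boldsymbol u_i^\top$ and $\Sigma=\bigoplus_j\Sigma_j$. The nonzero eigenvalues of $\mathcal K$ are those of $\Sigma(WW^\top\otimes I_K)$. For a balanced mask, each $\Sigma_j$ is a Wishart matrix with $(\alpha\tau+o(1))K$ degrees of freedom.

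The singular values of a standard Gaussian $m\times K$ matrix, $m\ge K$, lie within $\sqrt K+r$ of $\sqrt m$ with probability at least $1-2\exp(-r^2/2)$ (Davidson & Szarek, 2001). We have $\gamma<1<\alpha\tau$ and $\log p=o(K)$. With probability tending to one, the spectra of $WW^\top$ and all the $\Sigma_j$ therefore lie in a fixed compact subset of $(0,\infty)$. It follows that $\mu_M$ consists of an atom of mass $1-\gamma$ at zero and a part $\gamma\nu_M$, where $\nu_M$ is a probability measure with compact support in $(0,\infty)$.

The mean of $\nu_M$ is $\alpha\tau$. The average logarithm of the nonzero eigenvalues is exactly

$$\frac1p\log\det(WW^\top)+\frac1{Kp}\sum_j\log\det\Sigma_j .$$

By the Marchenko–Pastur law, its limit depends only on $\gamma$ and $\alpha\tau$. Thus **both $\int s\,d\nu_M$ and $\int\log s\,d\nu_M$ are the same for all balanced masks.**

For a probability measure $\nu$ with compact support in $(0,\infty)$, the function

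$$x(\lambda)=\int\frac{s}{s+\lambda}\,d\nu(s)$$

decreases from one to zero. Write $E(x)=-\lambda\,dx/d\lambda$ as a function of $x$. Jensen's inequality gives $0<E(x)\le x(1-x)$. Equation (1) becomes

$$R=1+\gamma\big[(\kappa-1)x-(1+\kappa)E(x)\big]. \tag{9}$$

Add an independent standard logistic variable to $\log s$, with $s\sim\nu$. At the point $\ell=\log\lambda$, this sum has distribution function $G(\ell)=1-x$ and density $g(\ell)=E(x)$.

**Lemma 7 (conservation law).**

$$\int_0^1\Big(\frac{1-x}{E(x)}-\frac1x\Big)dx=\log\int s\,d\nu-\int\log s\,d\nu .$$

*Proof.* The function $J(x)=\log\frac{x\lambda(x)}{1-x}$ is bounded, with

$$J(0+)=\log\int s\,d\nu,\qquad J'(x)=\frac1{x(1-x)}-\frac1{E(x)}\le0 .$$

Since $\log\lambda(x)$ is an upper quantile of the sum just described, $\int_0^1J\,dx=\int\log s\,d\nu$. Now use $\int_0^1J\,dx=J(0+)+\int_0^1(1-x)J'\,dx$. □

**Lemma 8.** *If $\gamma<1<\alpha\tau$ and $\tau\ge3$, then $E_{\rm rand}$ is concave on $(0,1)$.*

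*Proof.* For a positive function $\phi$, define

$$\mathcal C[\phi]=\min_{c\in\mathbb R}\big(c^2\phi+2c\phi'+\tfrac12\phi''\big)=\tfrac12\phi''-\frac{(\phi')^2}\phi .$$

The first expression shows that $\mathcal C[\phi+\psi]\ge\mathcal C[\phi]+\mathcal C[\psi]$. Direct differentiation gives

$$\mathcal C[1/E]=-\frac{E''}{2E^2}=\frac{b}{2g^3},\qquad\text{where } b=-\frac{d^2}{d\ell^2}\log g. \tag{10}$$

The measure $\nu_{\rm dense}$ is the law of $AB$, where $A$ and $B$ are independent and have the limiting spectral laws of $U^\top U$ and $WW^\top$. We treat $B$, then $AB$, then the mask.

*The factor $B$.* The Marchenko–Pastur equation reads $\lambda=(1-x)(1-\gamma x)/x$, so

$$\frac1{E_B}=\frac1{x(1-x)}+\frac1{1/\gamma-x}.$$

The two summands have $\mathcal C$-values $x^{-2}(1-x)^{-2}$ and $0$. By (10),

$$b_B\ge2g_B^3/G_B^2>0. \tag{11}$$

Also $b_B\le1/2$. Indeed, $g_B$ is a mixture of translates of the logistic density, each of which becomes log-convex when multiplied by $\exp(\ell^2/4)$, and mixtures preserve log-convexity.

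*The product $AB$.* The variable $Y=\log A$ is supported on $[y_-,y_+]$, where $y_\pm=2\log(\sqrt\tau\pm1)$. Its density is

$$\exp(-\Phi(y))\ \propto\ \sqrt{(\exp y_+-\exp y)(\exp y-\exp y_-)} .$$

By convexity of $\operatorname{csch}^2$,

$$\Phi''(y)=\frac18\Big(\operatorname{csch}^2\frac{y-y_-}2+\operatorname{csch}^2\frac{y_+-y}2\Big)\ge\frac14\operatorname{csch}^2\frac{y_+-y_-}4=\frac{\tau-1}4=:v .$$

We have $g_{\rm dense}(\ell)=\mathbb E\,g_B(\ell-Y)$, and similarly for $G_{\rm dense}$. Let $\langle\cdot\rangle$ denote expectation under the density proportional to $g_B(\ell-y)\exp(-\Phi(y))$. Its negative logarithm has second derivative at least $b_B(\ell-y)+v$.

The Brascamp–Lieb (1976) inequality states that, under a density $\exp(-\psi)$ on an interval with $\psi''>0$, one has $\operatorname{Var}(u)\le\mathbb E[(u')^2/\psi'']$. Therefore

$$b_{\rm dense}=\langle b_B\rangle-\operatorname{Var}\big((\log g_B)'\big)\ge\Big\langle b_B-\frac{b_B^2}{b_B+v}\Big\rangle\ge\frac{\tau-1}{\tau+1}\langle b_B\rangle .$$

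By (11) and two applications of Cauchy–Schwarz,

$$\langle b_B\rangle\ge\frac{2\,\mathbb E[(g_B^2/G_B)^2]}{g_{\rm dense}}\ge\frac{2g_{\rm dense}^3}{G_{\rm dense}^2}.$$

Hence $\mathcal C[1/E_{\rm dense}]\ge\frac{\tau-1}{\tau+1}(1-x)^{-2}$.

*The mask.* Put $z_1=1/(\alpha\tau-x)$ and $z_2=1/(\tau-x)$. Equation (2) says that $1/E_{\rm rand}=1/E_{\rm dense}+z_1-z_2$. We compute

$$\mathcal C[z_1-z_2]=-z_1z_2(z_1-z_2)\ge-\frac1{(\tau-1)(1-x)^2}.$$

Since $\frac{\tau-1}{\tau+1}\ge\frac1{\tau-1}$ for $\tau\ge3$, we obtain $\mathcal C[1/E_{\rm rand}]\ge0$. By (10), $E_{\rm rand}$ is concave. □

We now finish the proof of Theorem 3. Let $M$ be structured and balanced. If $E_M\equiv E_{\rm rand}$, the two functions $J$ in Lemma 7 would have the same derivative and the same initial value. The risks would then coincide, contradicting Theorem 2(b).

Thus the two functions differ, while Lemma 7 gives

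$$\int_0^1(1-x)\Big(\frac1{E_M}-\frac1{E_{\rm rand}}\Big)dx=0 .$$

There must be an $x_0$ with $E_M(x_0)>E_{\rm rand}(x_0)$.

Concavity and $0<E_{\rm rand}\le x(1-x)$ imply $|E'_{\rm rand}(x_0)|<1$. Choose $\kappa>0$ with

$$\frac{\kappa-1}{\kappa+1}=E'_{\rm rand}(x_0).$$

By (9) and Lemma 8, $x_0$ globally minimizes the random mask's risk. The risk of $M$ at $x_0$ is strictly smaller. Tuned risks are concave, hence continuous, in $\kappa>0$, so the inequality holds on an open interval.

Finally, a mask that is optimal at all noise levels would be quasirandom by Theorem 2(b). We have just shown that such a mask is beaten at some noise level, for example by keeping $\alpha q$ full rows. □

### A.6 PROOF OF THEOREM 4

For small $\eta$ we have $\gamma<1<\alpha\tau$, so we can use the notation of Appendix A.5. Measure $s$ and $\lambda$ in units of $\alpha\tau$, and put

$$S=\frac{\Sigma}{\alpha\tau}-I,\qquad Z=(WW^\top-I)\otimes I_K,\qquad a_2=\frac{\Delta_{\rm row}}{\alpha^2\tau},\qquad a_4=\frac{\Delta_4}{\alpha^4\tau^2}.$$

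With probability tending to one, $\|S\|_2,\|Z\|_2\le3\eta$. Thus $\nu_M$ is supported within $O(\eta)$ of one, and every optimal ridge parameter is $\kappa(1+O(\eta))$.

Until the last step, let $\xi=1/(1+\lambda)$. We compare the functions $L_M=\int\log(1+s/\lambda)\,d\nu_M$. We have the factorization

$$I+\lambda^{-1}(I+S)(I+Z)=\big(I+\lambda^{-1}(I+S)\big)(I+HZ),$$

where

$$H=\xi(I+S)(I+\xi S)^{-1}=\sum_{l\ge0}c_lS^l,\qquad c_0=\xi,\qquad c_l=(-1)^{l-1}(1-\xi)\xi^l\quad(l\ge1).$$

The first factor has the same limiting spectrum for all balanced masks. The contribution of the second factor to $L_M$ is

$$\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum_{l_1,\dots,l_k\ge0}c_{l_1}\cdots c_{l_k}\,T(l_1,\dots,l_k), \tag{12}$$

where

$$T(l_1,\dots,l_k)=\lim\frac1{Kp}\,\mathbb E\operatorname{Tr}(S^{l_1}Z\cdots S^{l_k}Z).$$

The norm bounds justify taking limits term by term. The exceptional event contributes $o(1)$ to each fixed term, because the normalized traces have bounded second moments.

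Set $l=\sum_r l_r$ and expand $T$ using (4). Subtracting the identity from $WW^\top$ cancels the partitions of the column indices in which cyclically adjacent points share a block. Subtracting it from $\Sigma/(\alpha\tau)$ cancels the partitions of the row indices that have a singleton, since the mask is balanced. Hence

$$T(l_1,\dots,l_k)=\sum_{\pi',\pi}\gamma^{|\pi'|-1}\alpha^{-l}\tau^{|\pi|-l}\,t(F),$$

where $\pi'\in NC(k)$ and $\pi\in NC(l)$ range over the surviving partitions. The graph $F$ joins, for each of the $l$ factors of $S$, its row block to its column block.

The term $k=1$ vanishes. Neither $\pi$ nor $\mathrm{Kr}(\pi')$ has a singleton, so $|\pi|\le l/2$ and $|\pi'|-1\ge k/2$. Let $\delta T$ be the difference between $T$ for $M$ and for the random mask. It vanishes for $l\le1$. For $l\ge2$, equation (5), Lemma 6 and $\Delta_{\rm col}=0$ give

$$|\delta T|\le(4\sqrt\gamma)^k\,8^l\big(\eta^{l-2}a_2+\mathbf 1\{l\ge4\}\,\eta^{l-4}a_4\big). \tag{13}$$

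The leading terms have $k=2$. When $l=2$, the only nonzero difference is $\delta T(1,1)=\gamma a_2$. When $l=4$, the graph $F$ has a cycle only for $(l_1,l_2)=(2,2)$ and $\pi=\{\{1,4\},\{2,3\}\}$. That term contributes $\gamma a_4+O(\gamma\eta^2a_2)$.

For complex $|\xi|\le2$ we have $|c_l|\le3|\xi|^l$. There are at most $2^{k+l}$ tuples with given $k$ and $l$. Summing (13) in (12) shows that $Q=L_{\rm rand}-L_M$ is analytic on this disc, with

$$Q(\xi)=\frac\gamma2(1-\xi)^2\big(\xi^2a_2+\xi^4a_4\big)+O\Big(\gamma\eta\big(|\xi|^2a_2+|\xi|^4a_4\big)\Big).$$

For $\xi\in(0,1)$, Cauchy's estimate on the disc of radius $\xi$ centered at $\xi$ gives

$$Q'=O\big(\gamma\xi(a_2+\xi^2a_4)\big),$$

$$Q''=\gamma\Big[\big(1-6\xi+6\xi^2+O(\eta)\big)a_2+\xi^2\big(6-20\xi+15\xi^2+O(\eta)\big)a_4\Big].$$

Now $x=-\lambda\partial_\lambda L$, $E=(\lambda\partial_\lambda)^2L$ and $\lambda\partial_\lambda=-\xi(1-\xi)\partial_\xi$. Substitution into (9) yields

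$$R_M-R_{\rm rand}=\gamma\Big[(1+\kappa)\xi^2(1-\xi)^2Q''+2\xi(1-\xi)\big(1-(1+\kappa)\xi\big)Q'\Big].$$

At either optimal ridge parameter, $1-(1+\kappa)\xi=O(\eta)(1-\xi)$, so the second term is absorbed into the error of the first. Moreover, $\xi$ and $1-\xi$ equal $1/(1+\kappa)$ and $\kappa/(1+\kappa)$ up to factors $1+O(\eta)$. This proves the stated formula, uniformly in $\kappa$.

Both quadratics are bounded below by a positive constant on $[0,1/5]\cup[8/9,1]$, and above by a negative constant on $[1/2,3/4]$. These ranges correspond to $\kappa\ge4$, $\kappa\le1/8$ and $1/3\le\kappa\le1$, respectively. The strict comparisons follow for sufficiently small $\eta$. □
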